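# A Single-Pass Tensor Compression Algorithm with Error Independent of the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

For a tensor of order $N$, the error guarantee of the one-pass Tucker sketch can exceed the best rank-$r$ squared error by a factor $N$. We remove this factor with a new linear sketch. From
$$O\Big(k\log^2N\sum_nI_n+k^N/\delta\Big)$$
non-adaptive measurements of any $I_1\times\cdots\times I_N$ tensor, we compute in polynomial time a Tucker approximation of rank $k=O(r/\delta)$. Its expected squared error is at most $1+\delta$ times the best rank-$r$ error. All implied constants are absolute. For large dimensions, the first term is optimal among all linear sketches up to the factor $\log^2N$. In contrast, the original algorithm needs $k\ge Nr/\delta$ to reach the same accuracy.

## 1 Introduction

### 1.1 Motivation

The algorithm of [1], which also appears in Sun, Guo, Luo, Tropp and Udell [2], stores a Gaussian sketch with $k$ columns for each unfolding of $\mathcal X$, and a core sketch with $s^N$ entries, where $s>2k$. The main theorem of [1] states that
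$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le\Big(1+\frac{k}{s-k-1}\Big)\min_{1\le\rho<k-1}\Big(1+\frac{\rho}{k-\rho-1}\Big)\sum_{n=1}^N(\tau^{(n)}_\rho)^2. \tag{1.1}$$
Here $(\tau_\rho^{(n)})^2$ is the best rank-$\rho$ squared error for the mode-$n$ unfolding. If $\mathrm{OPT}_\rho$ is the best squared error at Tucker rank $(\rho,\dots,\rho)$, then
$$\mathrm{OPT}_\rho\le\sum_n(\tau_\rho^{(n)})^2\le N\cdot\mathrm{OPT}_\rho .$$
The second inequality is an equality for superdiagonal tensors. So (1.1) can lose a factor $N$ however large $k$ and $s$ are.

Our main theorem replaces the sum by $\mathrm{OPT}_\rho$. It keeps the single pass, the output rank $k$, and the factor $1+\rho/(k-\rho-1)$. The table compares the results at constant accuracy, for a large common side length $I$.

| Method | Error / $\mathrm{OPT}_r$ | Rank $k$ | Sketch size |
|---|---|---|---|
| [1, 2], bound (1.1) | $4N$ | $2r+1$ | $NIk+(2k+1)^N$ |
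| [1, 2], necessary size (Prop. 4.1) | $2$ | $\ge Nr$ | $\ge N^2Ir+(Nr)^N$ |
| **This paper** (Cor. 3.3) | $2$ | $O(r)$ | $O(NIr\log^2N+k^N)$ |
| Any linear sketch (Prop. 4.2) | $2$ | any | $\Omega(NIr+r^N)$ |

**The Streaming Model.** The input arrives through updates $\mathcal X\leftarrow a_1\mathcal X+a_2\mathcal H$. We maintain a random linear image of $\mathcal X$ and compute the approximation from that image. As in [1], the random maps are assumed to be reproducible on demand, and storage counts the entries of the sketch.

### 1.2 Review of Previous Work

**Pass-Efficient Low-Rank Matrix Approximation.** The factor $1+\rho/(k-\rho-1)$ is due to Halko, Martinsson and Tropp [3]. Epperly and Webber [4] give a sharp analysis. One-pass matrix algorithms with relative error were developed in [5, 6].

**Tucker Decomposition.** The higher-order SVD [7] and its sequential version [8] have squared-error ratio at most $N$. Fahrbach and Ghadiri [9] show that this ratio is tight for both methods. Randomized sequential versions are analyzed in [10].

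**Pass-Efficient Tucker Decomposition.** Haselby et al. [11] extend [2] to structured maps. Their squared-error ratio is again proportional to $N$. Multilinear Nyström methods [12] are another one-pass option, with guarantees in terms of the unfoldings.

The closest relative-error results are those of Song, Woodruff and Zhong [13] and Mahankali, Woodruff and Zhang [14]. The former obtain ratio $1+\delta$ from modewise sketches at fixed order, including in streams. The latter track the order. They obtain tensor-train rank $O(Nr\delta^{-1}\log N)$, extend the method to tree networks, and obtain Tucker rank exactly $r$ in time exponential in $\mathrm{poly}(Nr/\delta)$. Dense Gaussian maps are restricted isometries on low-rank tensors with nearly the minimal number of rows [15], but the recovery guarantee there assumes an extra property of the truncation step.

To our knowledge, no earlier polynomial-time method combines order-independent error and rank with a sketch whose size is nearly proportional to the size of its output.

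**Sources of the techniques.** Carrying a comparison tensor through the modes follows [13, 14], and sequential projection follows [8, 10]. Halving an unknown set by isolating its elements is an idea from expander decoding [16] and sparse recovery [17]. Our main new step applies this idea to *sets of modes*, so that one measurement improves many factor matrices at once.

## 2 Methodology

Recovery has two stages. The first finds subspaces of dimension $O(r\varepsilon^{-1}\log^2N)$ whose tensor product contains a nearly optimal rank-$r$ tensor. The second reduces these subspaces to dimension $k$ and fits a core.

### 2.1 Notation

Let $N\ge2$ and $\bar I=\prod_nI_n$. We write $X^{(n)}$ for the mode-$n$ unfolding, $\times_n$ for the mode product, and $\times_{j\in S}$ for the product along all modes in $S$. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. All projectors are orthogonal.

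A tensor has *rank at most $r$* if all its unfoldings do. A best approximation of rank at most $r$ is denoted $[\![\mathcal X]\!]_r$, and $\mathrm{OPT}_r=\|\mathcal X-[\![\mathcal X]\!]_r\|^2$.

Fix integers $r\ge1$ and $k\ge r+2$, and fix $\varepsilon\in[1/k,1]$. Set
$$\alpha=1+\frac r{k-r-1},\qquad L=\lceil\log_2N\rceil+2,\qquad \theta_t=2^{L-t},\qquad b=\Big\lceil\frac N{16L}\Big\rceil,$$
$$\ell=\lceil10^6rL/\varepsilon\rceil,\qquad K=2r+1+L\ell,\qquad q=LK^{b-1}\ell^2,$$
$$\gamma=\frac{\varepsilon}{3000N\alpha},\qquad c=\lceil K^2/\gamma^2\rceil,\qquad\eta=\frac{\varepsilon^2}{144}.$$

For $S\subseteq[N]$, the random map $\Lambda_{S,u}$ leaves the modes in $S$ unchanged. It merges all other modes into one and multiplies that mode by a matrix with independent $\mathcal N(0,1/u)$ entries, giving it length $u$. It commutes with mode products in $S$ and preserves squared norms in expectation.

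### 2.2 Sketching and Linear Update

**The Partitions.** An element of $D\subseteq[N]$ is *isolated* by a partition of $[N]$ if its block contains no other element of $D$. We fix partitions $\mathscr P_{t,i}$, for $t,i\in[L]$, with three properties:

1. Each $\mathscr P_{1,i}$ consists of singletons.
2. Each $\mathscr P_{t,i}$ has at most $M_t=512\theta_t+16L$ blocks, each of size at most $b$.
3. If $|D|<\theta_{t-1}$, the number of elements of $D$ not isolated by $\mathscr P_{t,i}$, averaged over $i$, is at most $|D|/2$.

Lemma B.1 constructs them. Write $S_{t,i}(n)$ for the block of $\mathscr P_{t,i}$ containing $n$.

**The Sketch.** All random maps below are independent. The matrices $\Omega_n,\Phi_t,\Phi'_n,\Phi''$ are standard Gaussian, and the last three act on vectorized arguments.

- *Initial sketches.* For $n\in[N]$, store $X^{(n)}\Omega_n$, where $\Omega_n$ has $2r+1$ columns.
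- *Block sketches.* For $t\in[L]$, consider the list
$$Y_t=\big(L^{-1/2}\Lambda_{S,\ell^2}\mathcal X\big)_{i\in[L],\,S\in\mathscr P_{t,i}}.$$
Store $\Phi_tY_t$, where $\Phi_t$ has $m_1=NKq+\ell\sum_n(I_n+q)$ rows.
- *Prefix sketches.* For $n\in[N]$, let $Y'_n=\Lambda_{[n],c}\mathcal X$. Store $\Phi_n'Y_n'$, where $\Phi'_n$ has $m_2=1+\lceil(1+\gamma^{-2})k^{N-1}Kc\rceil$ rows.
- *Core sketch.* Store $\Phi''\mathcal X$, where $\Phi''$ has $m_3=1+\lceil(1+\eta^{-1})k^N\rceil$ rows.

**Linear Update.** Every stored number is a linear function of $\mathcal X$, chosen before the stream begins. An update is handled by sketching $\mathcal H$ and forming the same linear combination of sketches. The objects $Y_t$ and $Y_n'$ are not stored.

### 2.3 Low-Rank Approximation

Given a sketch $\Phi Y\in\mathbb R^m$ and a subspace $\mathscr V$, we can compute
$$\mathrm{Fit}(\Phi Y,\mathscr V)=\arg\min_{V\in\mathscr V}\|\Phi Y-\Phi V\|,\qquad
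\mathrm{Res}(\Phi Y,\mathscr V)=\frac{\Phi^\top\big(\Phi Y-\Phi\,\mathrm{Fit}(\Phi Y,\mathscr V)\big)}{m-\dim\mathscr V}.$$
These estimate the components of $Y$ in $\mathscr V$ and $\mathscr V^\perp$.

**Algorithm 1 (Growing the subspaces).** Start with an orthonormal basis $Q_n$ of $\operatorname{range}(X^{(n)}\Omega_n)$. For $t=1,\dots,L$:

1. Let $\mathscr V_t$ be the space of lists whose $(i,S)$ entry lies in $\big(\bigotimes_{j\in S}\operatorname{range}Q_j\big)\otimes\mathbb R^{\ell^2}$. Compute $Z=\mathrm{Res}(\Phi_tY_t,\mathscr V_t)$.
2. For each $n$, form $\hat A_n=\mathscr M_n(Z)$, where
$$\mathscr M_n(Z)=\Big[(I-Q_nQ_n^\top)\big(Z_{i,S}\times_{j\in S\setminus\{n\}}Q_j^\top\big)^{(n)}\Big]_{i\in[L]},\qquad S=S_{t,i}(n).$$
The brackets denote horizontal concatenation.
3. Enlarge each $Q_n$ to span also the top $\ell$ left singular vectors of $\hat A_n$, omitting those with singular value zero.

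Each final $Q_n$ has at most $K$ columns.

**Algorithm 2 (Reduction and core recovery).** For $n=1,\dots,N$:

1. Let $\mathscr V_n'=\big(\bigotimes_{j<n}\operatorname{range}U_j\big)\otimes\operatorname{range}Q_n\otimes\mathbb R^c$, and compute
$$\hat B_n=Q_n^\top\big(\mathrm{Fit}(\Phi_n'Y_n',\mathscr V_n')\times_{j<n}U_j^\top\big)^{(n)}.$$
2. Draw a fresh standard Gaussian matrix $G_n$ with $k$ columns. Let $U_n$ be an orthonormal basis of $\operatorname{range}(Q_n\hat B_nG_n)$.

Finally, put $\mathscr U=\bigotimes_n\operatorname{range}U_n$ and return
$$\hat{\mathcal X}=\mathrm{Fit}(\Phi''\mathcal X,\mathscr U)=\mathcal W\times_{n\in[N]}U_n$$
in factored form. It has rank at most $k$.

### 2.4 Fixed-Rank Approximation

For an output of rank at most $r$, return $\hat{\mathcal X}_r=[\![\mathcal W]\!]_r\times_{n\in[N]}U_n$. As in [1, Corollary 3.2], the guarantee for this variant assumes that the small problem $[\![\mathcal W]\!]_r$ is solved exactly. Algorithms 1 and 2 need no such assumption.

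### 2.5 Implementation and Costs

**Storage Cost.** Since $k,L\ge3$, we have $K\le2\cdot10^6k^2L^2\le k^{8L}$. Hence $K^{b-1}\le K^{N/(16L)}\le k^{N/2}$. The initial and block sketches therefore contain
$$K\sum_nI_n+k^{N/2}\,\mathrm{poly}(N,k) \tag{2.1}$$
numbers at most. The remaining sketches contain at most $k^N\mathrm{poly}(N,k)$ numbers. These polynomials have absolute degrees and coefficients.

**Computational Complexity.** Sketching and Algorithms 1 and 2 use only matrix products, least squares and SVDs. Their arithmetic cost is polynomial in $\bar I$ and the sketch size, with an absolute exponent. Recovery applies the transposes of the dense random maps, so it is slower than the recovery in [1].

## 3 Main Theorem

**Theorem 3.1.** *Let $N\ge2$, $r\ge1$, $k\ge r+2$ and $1/k\le\varepsilon\le1$. The sketch of Section 2.2 has size*
$$O\Big(\frac{r\log^2N}{\varepsilon}\sum_{n=1}^NI_n\Big)+k^N\mathrm{poly}(N,k).$$
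*For every tensor $\mathcal X$, the output of Algorithms 1 and 2 has rank at most $k$ and satisfies*
$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le(1+\varepsilon)\min_{1\le\rho\le r}\Big(1+\frac{\rho}{k-\rho-1}\Big)\mathrm{OPT}_\rho. \tag{3.1}$$

Taking $r=k-2$ gives the same range of $\rho$ as in (1.1). The order also disappears from the fixed-rank bound.

**Corollary 3.2.** *Under the same hypotheses,*
$$\mathbb E\|\mathcal X-\hat{\mathcal X}_r\|^2\le(1+\varepsilon)\Big(1+\frac r{k-r-1}\Big)\mathrm{OPT}_r .$$

Increasing $k$ by a constant factor removes the polynomial multiplying $k^N$.

**Corollary 3.3.** *For all $N\ge2$, $r\ge1$ and $0<\delta\le1$, there are $k=O(r/\delta)$ and a linear sketch of size*
$$O\Big(k\log^2N\sum_{n=1}^NI_n+\frac{k^N}{\delta}\Big)$$
*from which one can compute $\hat{\mathcal X}$ of rank at most $k$ with $\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le(1+\delta)\mathrm{OPT}_r$. The cost is polynomial in $\bar I$ and the sketch size. All implied constants are absolute.*

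## 4 Hard Examples

The first example shows that a better analysis of the algorithm in [1] cannot give Theorem 3.1.

**Proposition 4.1.** *Let $P_n$ project onto $\operatorname{range}(X^{(n)}\Omega_n)$, where the $\Omega_n$ are independent standard Gaussian matrices with $k\ge r+2$ columns. Over superdiagonal tensors of order $N$ and arbitrary side length,*
$$\sup_{\mathcal X}\frac{\mathbb E\|\mathcal X-\mathcal X\times_{n\in[N]}P_n\|^2}{\mathrm{OPT}_r}\ge1+\frac{Nr}{k-r-1}.$$

Every output in [1, 2], with one pass or two, lies in $\bigotimes_n\operatorname{range}P_n$ and so obeys this lower bound. The second example applies to all linear sketches.

**Proposition 4.2.** *Let $I_n\ge r$, $0<\delta\le1$ and $p=r^N+r\sum_n(I_n-r)$. Suppose that $m$ random linear measurements, chosen independently of $\mathcal X$, admit a recovery rule with $\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le(1+\delta)\mathrm{OPT}_r$ for every $\mathcal X$. Then, regardless of running time and output rank,*
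$$m\ge\min\{p/(3\delta),\ \delta\bar I/2\}.$$

For large dimensions this is $\Omega(r\delta^{-1}\sum_nI_n)$.

## 5 Conclusion

One pass suffices for Tucker approximation with error and output rank independent of the order. The part of the sketch that grows with the side lengths is optimal up to $\log^2N$. The result is theoretical: the constants are large and the maps are dense. We leave open whether the logarithms can be removed, and whether structured maps give the same guarantee.

## Appendix A Proof for Main Results

### A.1 Proof for Theorem 3.1

Section 2.5 gives the size. We prove the error bound for $\rho=r$ and write $\mathrm{OPT}=\mathrm{OPT}_r$ from now on. The same proof applies to each $\rho<r$. It requires only that the initial sketches have at least $2\rho+1$ columns, that $\ell\ge10^6\rho L/\varepsilon$, and that $\gamma(1+\rho/(k-\rho-1))\le\varepsilon/(3000N)$.

By Lemma B.4, the space $\bigotimes_n\operatorname{range}Q_n$ contains a tensor $\mathcal T_0$ of rank at most $r$ with
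$$\mathbb E\|\mathcal X-\mathcal T_0\|^2\le(1+\varepsilon/6)\mathrm{OPT}.$$
Condition on Algorithm 1 and apply Lemma C.2. This gives $\mathcal T_N\in\mathscr U$, of rank at most $r$, with
$$\mathbb E\|\mathcal X-\mathcal T_N\|^2\le e^{\varepsilon/3}\alpha\,\mathrm{OPT}. \tag{A.1}$$

Let $\mathcal X_{\mathscr U}$ be the projection of $\mathcal X$ onto $\mathscr U$, and let $\Delta=\hat{\mathcal X}-\mathcal X_{\mathscr U}\in\mathscr U$. The core sketch is independent of $\mathscr U$, so Lemma E.1(a) gives
$$\mathbb E\|\Delta\|^2\le\eta\,\mathbb E\|\mathcal X-\mathcal X_{\mathscr U}\|^2\le\eta\,\mathbb E\|\mathcal X-\mathcal T_N\|^2. \tag{A.2}$$
By orthogonality,
$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le(1+\eta)e^{\varepsilon/3}\alpha\,\mathrm{OPT}\le(1+\varepsilon)\alpha\,\mathrm{OPT}.\qquad\square$$

### A.2 Proof for Corollary 3.2

The projection of $\mathcal X+\Delta$ onto $\mathscr U$ is $\hat{\mathcal X}$. Hence $\hat{\mathcal X}_r$ is closest to $\mathcal X+\Delta$ among tensors in $\mathscr U$ of rank at most $r$. Comparing it with $\mathcal T_N$ gives
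$$\|\mathcal X-\hat{\mathcal X}_r\|\le\|\mathcal X-\mathcal T_N\|+2\|\Delta\|.$$
By Minkowski's inequality, (A.1) and (A.2), the expected squared error is at most $(1+\varepsilon/6)^2e^{\varepsilon/3}\alpha\,\mathrm{OPT}$. Finally, $e^{2\varepsilon/3}\le1+\varepsilon$ on $[0,1]$. $\square$

### A.3 Proof for Corollary 3.3

Take $\varepsilon=\delta/C$ for a sufficiently large absolute constant $C$, and take $k=r+1+\lceil r/\varepsilon\rceil$. Then $\alpha\le1+\varepsilon$ and $\varepsilon\ge1/k$. Use $\eta=\varepsilon$ in the core sketch, so that $m_3=O(k^N/\delta)$.

Run Algorithm 1 as before. Split the modes into two groups of size at most $h=\lceil N/2\rceil$. For each group, relabel the modes so that the group comes first, and run the loop of Algorithm 2 on that group only. Use independent prefix sketches for the two runs, with $k^{h-1}$ in place of $k^{N-1}$ in $m_2$.

Apply Lemma C.2 twice. The tensor it provides for the first group serves as $\mathcal T_0$ for the second. With (A.2), the resulting error ratio is at most
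$$(1+\varepsilon)e^{\varepsilon/2}\alpha^2\le1+\delta.$$
By (2.1), the sketch size is at most $K\sum_nI_n+m_3+(Nk)^ak^{N/2}$ for an absolute $a$. There is an absolute $N_0$, independent of $C$, such that $(Nk)^a\le k^{N/2}$ for all $N>N_0$ and $k\ge3$. This proves the claim for $N>N_0$.

For $N\le N_0$, keep only the core sketch and independent Gaussian sketches $X^{(n)}\Omega_n$ with $k$ columns. Let $U_n$ be orthonormal bases of their ranges. Following [13], set $\mathcal T_0=[\![\mathcal X]\!]_r$ and $\mathcal T_n=\mathcal T_{n-1}\times_nU_nU_n^\top$. Then
$$\|\mathcal X-\mathcal T_n\|^2=\|(I-U_nU_n^\top)X^{(n)}\|^2+\|U_n^\top(X^{(n)}-T_{n-1}^{(n)})\|^2.$$
By Lemma C.1, its conditional expectation is at most $\alpha\|\mathcal X-\mathcal T_{n-1}\|^2$. The final ratio is at most $(1+\varepsilon)^{N_0+1}\le1+\delta$. $\square$

## Appendix B Probabilistic Analysis of the Compression Error

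We split the tensor into orthogonal components according to the modes in which each is still missed. The partitions halve every such set of modes in each round, apart from failures in the subspace updates. We then bound the cost of those failures by spectral norms.

### B.1 Existence of the Partitions

**Lemma B.1.** *Partitions with the three properties in Section 2.2 exist.*

*Proof.* Use singletons for $t=1$. For $t\ge2$ and each $i$, hash the modes independently and uniformly into $512\theta_t$ buckets.

Fix $D$ with $1\le j=|D|<2\theta_t$, and reveal its $jL$ hash values in order. Call a value a *repeat* if an earlier element of $D$ has the same value for the same $i$. Each value is a repeat with conditional probability at most $1/256$. The probability of at least $jL/4$ repeats is therefore at most $2^{jL}256^{-jL/4}=2^{-jL}$.

Since $2^L\ge4N$, a union bound over $D$ gives total probability at most $\sum_{j\ge1}N^j2^{-jL}\le1/3$. The number of non-isolated elements is at most twice the number of repeats, so property 3 holds with probability at least $2/3$.

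Now split each bucket into the fewest possible pieces of size at most $b$. This preserves isolation and adds at most $N/b\le16L$ blocks. $\square$

Property 3 can be checked in time $2^N\mathrm{poly}(N)$, so the partitions can be found in expected time polynomial in the sketch size.

### B.2 Decomposition of the Compression Error

Let $P_n^t$ project onto $\operatorname{range}Q_n$ after round $t$, for $0\le t\le L$. Define
$$E_n^0=P_n^0,\qquad E_n^t=P_n^t-P_n^{t-1}\quad(1\le t\le L),\qquad E_n^{L+1}=I-P_n^L.$$
Every tensor $\mathcal Z$ is the orthogonal sum of the components $\mathcal Z_\omega=\mathcal Z\times_{n\in[N]}E_n^{\omega_n}$, for $\omega\in\{0,\dots,L+1\}^N$. Put
$$D_t(\omega)=\{n:\omega_n>t\},\qquad w_t(\omega)=\min\{1,|D_t(\omega)|/\theta_t\},\qquad F_t=\sum_\omega w_t(\omega)\|\mathcal X_\omega\|^2.$$
Since $\theta_L=1$, the function $w_L$ is the indicator of $D_L\ne\emptyset$.

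Using the bases $Q_j$ available at the start of round $t$, define
$$A_{t,n}=L^{-1/2}\Big[(I-P_n^{t-1})\big(\mathcal X\times_{j\in S_{t,i}(n)\setminus\{n\}}Q_j^\top\big)^{(n)}\Big]_{i\in[L]},\qquad
\beta_t=\frac1{\theta_t}\sum_n\|(I-P_n^t)A_{t,n}\|_2^2.$$

The next lemma is deterministic.

**Lemma B.2.** *For every $\mathcal T$ of rank at most $r$ and every $t\in[L]$,*
$$F_t\le\|\mathcal X-\mathcal T\|^2+r\sum_{u\le t}\beta_u, \tag{B.1}$$
$$\|\mathcal X-\mathcal T\times_{n\in[N]}P_n^L\|^2\le\|\mathcal X-\mathcal T\|^2+2r\sum_{u\le L}\beta_u. \tag{B.2}$$

*Proof. Step 1: counting failures.* Let $\varphi_{t,i,n}(\omega)$ be the indicator that $\omega_n>t$ and that $\omega_j\le t-1$ for all $j\in S_{t,i}(n)\setminus\{n\}$. In words, $n$ is isolated in $D_{t-1}$ but remains in $D_t$. Set
$$f_t=\frac1L\sum_{i,n}\varphi_{t,i,n},\qquad z_t=\min\Big\{1,\sum_{u\le t}f_u/\theta_u\Big\},\qquad z_0=0.$$

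We claim that $w_t\le z_t$ for $t\ge1$. For $t=1$ the blocks are singletons, so $f_1=|D_1|$ and $w_1=z_1$. Let $t\ge2$. If $w_{t-1}=1$, then $z_t=1$ by induction. Otherwise $|D_{t-1}|<\theta_{t-1}$. For each $i$, every $n\in D_t$ either is non-isolated in $D_{t-1}$ or has $\varphi_{t,i,n}=1$. Averaging over $i$ and using property 3 gives
$$|D_t|\le|D_{t-1}|/2+f_t.$$
Thus $w_t\le\min\{1,w_{t-1}+f_t/\theta_t\}\le z_t$, proving the claim.

Write $z_t-z_{t-1}=h_tf_t/\theta_t$, where $0\le h_t\le1$ and $h_t=0$ when $f_t=0$. The function $h_t$ depends only on the values $\min\{\omega_j,t+1\}$. In particular, on the set $\{\omega_n>t\}$ it does not depend on $\omega_n$.

*Step 2: the cost of a failure.* Put $d_\omega=\|\mathcal X_\omega\|^2-\|(\mathcal X-\mathcal T)_\omega\|^2$. Fix $t$ and $n$, a set $\Gamma\subseteq\{t+1,\dots,L+1\}$, and a function $g(\omega)\in[0,1]$ that does not depend on $\omega_n$. We claim that
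$$\frac1L\sum_i\sum_{\omega:\,\omega_n\in\Gamma}g(\omega)\varphi_{t,i,n}(\omega)\,d_\omega\le r\|(I-P_n^t)A_{t,n}\|_2^2. \tag{B.3}$$

Let $E=\sum_{u\in\Gamma}E_n^u$. On the modes other than $n$, let $W_i$ be the tensor product of $P_j^{t-1}$ for $j\in S_{t,i}(n)\setminus\{n\}$ and of identities elsewhere. On the same space let
$$H=\sum_{(\omega_j)_{j\ne n}}\sqrt{g(\omega)}\ \bigotimes_{j\ne n}E_j^{\omega_j},$$
which is a contraction. Define the linear map $M(\mathcal Z)=L^{-1/2}[EZ^{(n)}W_iH]_{i\in[L]}$. The left side of (B.3) equals
$$\|M(\mathcal X)\|^2-\|M(\mathcal X)-M(\mathcal T)\|^2.$$
All columns of $M(\mathcal T)$ lie in $E\operatorname{range}T^{(n)}$, so its rank is at most $r$. By the Eckart–Young theorem, the displayed difference is at most $r\|M(\mathcal X)\|_2^2$. Finally, $M(\mathcal X)M(\mathcal X)^\top\preceq EA_{t,n}A_{t,n}^\top E$ and $E=E(I-P_n^t)$. This proves (B.3).

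*Step 3: summation.* Apply (B.3) with $\Gamma=\{t+1,\dots,L+1\}$ and with $g$ equal to $h_t$ on $\{\omega_n>t\}$. Summing over modes and rounds gives $\sum_\omega z_td_\omega\le r\sum_{u\le t}\beta_u$. Since $w_t\le z_t\le1$,
$$F_t\le\sum_\omega z_t\|\mathcal X_\omega\|^2\le\|\mathcal X-\mathcal T\|^2+\sum_\omega z_td_\omega,$$
which proves (B.1).

Since $w_L$ takes only the values $0$ and $1$, and $w_L\le z_L\le1$, we have the identity
$$w_L=w_Lz_L=\sum_tw_Lh_tf_t/\theta_t.$$
The function $w_Lh_t$ does not depend on $\omega_n$ within $\{t<\omega_n\le L\}$, nor within $\{\omega_n=L+1\}$. Apply (B.3) to both sets and sum, obtaining $\sum_\omega w_Ld_\omega\le2r\sum_t\beta_t$. By orthogonality,
$$\|\mathcal X-\mathcal T\times_{n\in[N]}P_n^L\|^2=\|\mathcal X-\mathcal T\|^2+\sum_\omega w_Ld_\omega.$$
This proves (B.2). $\square$

### B.3 Probabilistic Compression Error Bound

**Lemma B.3.** *For $t\in[L]$, we have $\mathbb E\beta_t\le\dfrac{68M_t}{\ell\,\theta_t}\,\mathbb EF_{t-1}$.*

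*Proof.* Condition on the initial sketches and all earlier rounds. Define
$$R=\frac1L\sum_i\sum_{S\in\mathscr P_{t,i}}\|\mathcal X-\mathcal X\times_{j\in S}P_j^{t-1}\|^2.$$
For each $i$, the component $\mathcal X_\omega$ is counted once for every block meeting $D_{t-1}(\omega)$. There are at most $\min\{M_t,|D_{t-1}|\}\le M_tw_{t-1}$ such blocks, because $M_t\ge\theta_{t-1}$. The sum $\sum_n\|A_{t,n}\|^2$ counts only the blocks that meet $D_{t-1}$ exactly once. Hence
$$\sum_n\|A_{t,n}\|^2\le R\le M_tF_{t-1}. \tag{B.4}$$

Let $y$ be the component of $Y_t$ orthogonal to $\mathscr V_t$, so that $\mathbb E\|y\|^2=R$. Put $\tilde A_n=\mathscr M_n(Y_t)=\mathscr M_n(y)$. Since $\dim\mathscr V_t\le NKq$,
$$\nu:=m_1-\dim\mathscr V_t\ge\ell\sum_n(I_n+q).$$

The map $\mathscr M_n$ is a contraction that vanishes on $\mathscr V_t$. It sends a standard Gaussian vector $g$ in $\mathscr V_t^\perp$ to a matrix distributed as $I-P_n^{t-1}$ times a standard Gaussian matrix with $I_n$ rows and at most $q$ columns. By (E.1), $\mathbb E\|\mathscr M_n(g)\|_2^2\le2(I_n+q)+1$. Lemma E.1(b) now yields
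$$\mathbb E\|\hat A_n-\tilde A_n\|_2^2\le\frac{6+2\big(2(I_n+q)+1\big)}{\nu}R\le\frac{8(I_n+q)}\nu R.$$
The sum of these bounds over $n$ is at most $8R/\ell$.

By the choice of $P_n^t$ and Weyl's inequality,
$$\|(I-P_n^t)\tilde A_n\|_2\le\sigma_{\ell+1}(\hat A_n)+\|\hat A_n-\tilde A_n\|_2\le\frac{\|\tilde A_n\|}{\sqrt\ell}+2\|\hat A_n-\tilde A_n\|_2.$$
Therefore
$$\|(I-P_n^t)A_{t,n}\|_2^2\le\|A_{t,n}A_{t,n}^\top-\tilde A_n\tilde A_n^\top\|+\frac2\ell\|\tilde A_n\|^2+8\|\hat A_n-\tilde A_n\|_2^2.$$
Up to the order of columns, $\tilde A_n$ is obtained from $A_{t,n}$ as in Lemma E.2, with $u=\ell^2$. Take expectations, use part (a) of that lemma, and sum over $n$. The result is at most $(\sqrt2+2+64)R/\ell$. Now apply (B.4). $\square$

**Lemma B.4.** *The tensor $\mathcal T_0=[\![\mathcal X]\!]_r\times_{n\in[N]}P_n^L$ has rank at most $r$ and satisfies $\mathbb E\|\mathcal X-\mathcal T_0\|^2\le(1+\varepsilon/6)\mathrm{OPT}$.*

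*Proof.* Since $\theta_0\ge N$, Lemma C.1 with $2r+1$ columns gives
$$\mathbb EF_0\le\frac1N\sum_n\mathbb E\|(I-P_n^0)X^{(n)}\|^2\le2\,\mathrm{OPT}.$$
Also $\sum_tM_t/\theta_t\le544L$. If $\mathbb EF_u\le2\,\mathrm{OPT}$ for all $u<t$, Lemma B.3 gives
$$r\sum_{u\le t}\mathbb E\beta_u\le\frac{68\cdot544\cdot2\,rL}{\ell}\,\mathrm{OPT}\le\frac\varepsilon{12}\,\mathrm{OPT}.$$
Then (B.1) with $\mathcal T=[\![\mathcal X]\!]_r$ gives $\mathbb EF_t\le2\,\mathrm{OPT}$. By induction the last display holds for $t=L$, and (B.2) finishes the proof. $\square$

## Appendix C Probabilistic Analysis of the Reduction Error

We need a version of the range-finder bound of [3] in which the random projector appears on both sides.

**Lemma C.1.** *Let $A$ and $C$ be fixed matrices of the same size, with $\operatorname{rank}C\le r$. Let $G$ be standard Gaussian with $k\ge r+2$ columns, and let $J$ project onto $\operatorname{range}(AG)^\perp$. Then*
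$$\mathbb E\|JA\|^2\le\Big(1+\frac r{k-r-1}\Big)\mathbb E\|J(A-C)\|^2.$$

*Proof.* It suffices to show that, for every unit vector $v$,
$$(k-1)\,\mathbb E\|JAv\|^2\le\mathbb E\|JA\|^2. \tag{C.1}$$
Indeed, let $V$ be an orthonormal basis of the row space of $C$. Then $\|J(A-C)\|^2\ge\|JA\|^2-\|JAV\|^2$. By (C.1), the right side has expectation at least $(1-\frac r{k-1})\mathbb E\|JA\|^2$.

If $\operatorname{rank}A\le k$, then $JA=0$ almost surely. Otherwise, by the SVD and rotational invariance, we may take $A$ diagonal and invertible. Changing signs of rows of $G$ shows that $\mathbb E[A^\top JA]$ is diagonal. So it suffices to treat $v=e_1$ with $A=\operatorname{diag}(\sqrt h,A')$, where no order is imposed on the diagonal.

Rotate the columns of $G$ by an orthogonal matrix depending only on its first row. This leaves $J$ unchanged and puts $G$ in the form
$$\begin{pmatrix}\chi&0\\ w&G'\end{pmatrix}.$$
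Here $\chi^2$ is chi-squared with $k$ degrees of freedom, $w$ and $G'$ are standard Gaussian, and all three are independent.

Condition on $G'$. Let $J'$ project onto $\operatorname{range}(A'G')^\perp$, and put $R=A'^\top J'A'$ and $\psi=w^\top Rw$. Then $J=\operatorname{diag}(1,J')-xx^\top/\|x\|^2$, where $x=(\sqrt h\chi,\,J'A'w)$. Hence
$$\|JAe_1\|^2=\frac{h\psi}{h\chi^2+\psi},\qquad\sum_{j>1}\|JAe_j\|^2=\operatorname{tr}R-\frac{w^\top R^2w}{h\chi^2+\psi}. \tag{C.2}$$

We use Chebyshev's association inequality twice. First, $\chi^{-2}$ is decreasing in $\chi^2$ and has mean $1/(k-2)$, while $h\chi^2\psi/(h\chi^2+\psi)$ is increasing in $\chi^2$. Thus
$$(k-2)\,\mathbb E\frac{h\psi}{h\chi^2+\psi}\le\mathbb E\frac{h\chi^2\psi}{h\chi^2+\psi}=\operatorname{tr}R-\mathbb E\frac{\psi^2}{h\chi^2+\psi}. \tag{C.3}$$
Second, write $w$ in an eigenbasis of $R$, with eigenvalues $\lambda_j\ge0$. Then
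$$\mathbb E\frac{\psi^2-w^\top R^2w}{h\chi^2+\psi}\ge\sum_j\lambda_j^2\,\mathbb E\Big[(w_j^2-1)\frac{w_j^2}{h\chi^2+\psi}\Big]\ge0. \tag{C.4}$$
The last step holds because both factors increase with $w_j^2$ and the first has mean zero.

Together, (C.2)–(C.4) give $(k-2)\mathbb E\|JAe_1\|^2\le\sum_{j>1}\mathbb E\|JAe_j\|^2$, which is (C.1). $\square$

**Lemma C.2.** *Fix $h\le N$ and orthonormal bases $Q_n$ with at most $K$ columns. Fix $\mathcal T_0$ of rank at most $r$ with $\operatorname{range}T_0^{(n)}\subseteq\operatorname{range}Q_n$ for $n\le h$. Run the first $h$ iterations of Algorithm 2, with $m_2\ge1+(1+\gamma^{-2})k^{h-1}Kc$, and set $\mathcal T_n=\mathcal T_0\times_{j\le n}U_jU_j^\top$. Then*
$$\mathbb E\|\mathcal X-\mathcal T_h\|^2\le e^{\varepsilon/6}\alpha\|\mathcal X-\mathcal T_0\|^2.$$

*Proof.* Let $\mathcal X_n=\mathcal X\times_{j\le n}U_jU_j^\top$, and define
$$\Psi_n=\|\mathcal X-\mathcal X_n\|^2+\alpha\|\mathcal X_n-\mathcal T_n\|^2.$$
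Then $\Psi_0=\alpha\|\mathcal X-\mathcal T_0\|^2$, and $\|\mathcal X-\mathcal T_n\|^2\le\Psi_n$ by orthogonality. We show that each iteration multiplies $\mathbb E\Psi_n$ by at most $1+\varepsilon/(6N)$.

Condition on the iterations before $n$, and put
$$B=Q_n^\top(\mathcal X\times_{j<n}U_j^\top)^{(n)},\qquad C=Q_n^\top(\mathcal T_0\times_{j<n}U_j^\top)^{(n)},\qquad\sigma=\|\mathcal X-\mathcal T_{n-1}\|^2.$$
Let $J$ project onto $\operatorname{range}(\hat B_nG_n)^\perp$, and let $a=\|\mathcal X_{n-1}\times_n(I-Q_nQ_n^\top)\|^2$.

In iteration $n$, the first squared norm in $\Psi$ increases by $a+\|JB\|^2$. The second decreases by $a+\|J(B-C)\|^2$, because $\mathcal T_{n-1}\times_n(I-Q_nQ_n^\top)=0$. Since $\alpha\ge1$,
$$\Psi_n-\Psi_{n-1}\le\|JB\|^2-\alpha\|J(B-C)\|^2. \tag{C.5}$$

Write $\Lambda=\Lambda_{[n],c}$. Define $\tilde B,\tilde C$ like $B,C$, with $\Lambda\mathcal X,\Lambda\mathcal T_0$ in place of $\mathcal X,\mathcal T_0$. Then $\operatorname{rank}\tilde C\le r$. Let $y$ be the component of $\Lambda\mathcal X$ orthogonal to $\mathscr V_n'$. Since $\Lambda\mathcal T_{n-1}\in\mathscr V_n'$,
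$$\tilde\sigma:=\|\Lambda(\mathcal X-\mathcal T_{n-1})\|^2=\|y\|^2+\|\tilde B-\tilde C\|^2.$$
By Lemma E.2, $\mathbb E\tilde\sigma=\sigma$ and $\mathbb E\tilde\sigma^2\le3\sigma^2$.

Now condition also on $\Lambda$, and write $|M|_*=(\mathbb E[\|M\|^2\mid\Lambda])^{1/2}$. Lemma E.1(a) gives $|\hat B_n-\tilde B|_*\le\gamma\sqrt{\tilde\sigma}$. Applying Lemma C.1 to $\hat B_n$ and $\tilde C$,
$$|J\tilde B|_*\le\sqrt\alpha\,|J(\hat B_n-\tilde C)|_*+\gamma\sqrt{\tilde\sigma}\le\sqrt\alpha\big(|J(\tilde B-\tilde C)|_*+2\gamma\sqrt{\tilde\sigma}\big).$$
Squaring gives
$$|J\tilde B|_*^2\le\alpha|J(\tilde B-\tilde C)|_*^2+8\alpha\gamma\tilde\sigma\le9\alpha\tilde\sigma. \tag{C.6}$$

It remains to remove the tildes. Lemma E.2(b) provides $\kappa\ge0$, depending only on $\Lambda$, with
$$\|JB\|^2\le(1+\kappa)\|J\tilde B\|^2,\qquad\mathbb E\kappa^2\le900\gamma^2.$$
Next, $|\operatorname{tr}(JM)|\le\sqrt K\|M\|$ for every square matrix $M$ of the same size as $J$, and $\|B-C\|^2\le\sigma$. So Lemma E.2(a) gives
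$$\mathbb E\|J(\tilde B-\tilde C)\|^2\le\mathbb E\|J(B-C)\|^2+\sqrt2\,\gamma\sigma.$$
Combine these bounds with (C.5), (C.6) and Cauchy–Schwarz:
$$\mathbb E[\Psi_n-\Psi_{n-1}]\le(\sqrt2+8)\alpha\gamma\sigma+9\alpha\,\mathbb E[\kappa\tilde\sigma]\le(\sqrt2+8+270\sqrt3)\,\alpha\gamma\sigma.$$
This is at most $500\alpha\gamma\sigma\le\frac{\varepsilon}{6N}\Psi_{n-1}$. Iterating proves the lemma. $\square$

## Appendix D Proof for the Lower Bounds

### D.1 Proof for Proposition 4.1

For $d>k$, let $\mathcal X=\lambda\mathcal T+\mathcal E$, where
$$\mathcal T=\sum_{i\le r}e_i^{\otimes N},\qquad\mathcal E=\sum_{r<i\le r+d}e_i^{\otimes N}.$$
Then $0<\mathrm{OPT}\le d$. The sketch $X^{(n)}\Omega_n$ has upper block $\lambda A_n$ and lower block $B_n$, where $A_n\in\mathbb R^{r\times k}$ and $B_n\in\mathbb R^{d\times k}$ are independent standard Gaussian matrices.

Let $H_n$ project onto $B_n(\ker A_n)$, which has dimension $k-r$, and let $C_n=(I-H_n)B_nA_n^\dagger$. The range of the sketch is the orthogonal sum of the graph of $C_n/\lambda$ and $\{0\}\times\operatorname{range}H_n$. As $\lambda\to\infty$, it follows that $P_n\to\operatorname{diag}(I,H_n)$ and
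$$P_ne_i=e_i+\lambda^{-1}(0,C_ne_i)+O(\lambda^{-2})\qquad(i\le r).$$
Extending $H_n$ and $C_n$ by zeros, we obtain
$$\mathcal X-\mathcal X\times_{n\in[N]}P_n\ \longrightarrow\ \big(\mathcal E-\mathcal E\times_{n\in[N]}H_n\big)-\sum_n\mathcal T\times_nC_n.$$

These $N+1$ terms have disjoint supports. The first has squared norm at least $\|\mathcal E\times_1(I-H_1)\|^2=d-k+r$. Given $A_n$, the matrices $H_n$ and $B_nA_n^\dagger$ are independent. So by (E.1),
$$\mathbb E\|\mathcal T\times_nC_n\|^2=\mathbb E\|C_n\|^2=(d-k+r)\frac r{k-r-1}.$$
Apply Fatou's lemma, divide by $d$, and let $d\to\infty$. $\square$

### D.2 Proof for Proposition 4.2

We use a local Bayes-risk argument. Assume $m\le\delta\bar I/2$. We may assume that the measurements are linearly independent, since redundant ones can be replaced.

The tensors with all unfolding ranks equal to $r$ form a smooth manifold of dimension $p$ [18], invariant under positive scaling. Obtain $\mathcal T$ by applying independent Haar orthogonal matrices to the modes of a fixed point of this manifold. Let $P$ project onto the tangent space at $\mathcal T$. The matrix $\mathbb EP$ commutes with all tensor products of orthogonal matrices, and these span the full matrix algebra. Hence $\mathbb EP=(p/\bar I)I$.

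Let $g\sim\mathcal N(0,a^2P)$, and let $\mathcal Z$ be an independent standard Gaussian tensor. Rescaling a local chart gives tensors $\mathcal T_\lambda(g)$ of rank at most $r$ with $\mathcal T_\lambda(g)=\lambda\mathcal T+g+o(1)$ as $\lambda\to\infty$, for each $g$. Take $\mathcal X=\mathcal T_\lambda(g)+\mathcal Z$. Then $\mathbb E\,\mathrm{OPT}\le\bar I$.

Reveal $\mathcal T$ to the recovery rule, and condition on $\mathcal T$ and the measurement map. Let $H$ be an orthonormal basis of the kernel of that map. The law of $\mathcal X-\lambda\mathcal T$ converges in total variation to that of $g+\mathcal Z$. Given its measurements, $g+\mathcal Z$ is Gaussian on a translate of the kernel, with precision matrix $I-\vartheta H^\top PH$, where $\vartheta=a^2/(1+a^2)$.

By Anderson's inequality, the conditional mean minimizes the expectation of each bounded loss $\min\{\|\cdot\|^2,M\}$ in this Gaussian model. Letting $\lambda\to\infty$ and then $M\to\infty$ yields
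$$(1+\delta)\bar I\ge\mathbb E\operatorname{tr}(I-\vartheta H^\top PH)^{-1}=\bar I-m+\mathbb E\sum_{i=1}^p\frac{\vartheta\mu_i}{1-\vartheta\mu_i}.$$
Here the $\mu_i$ are the eigenvalues of $PHH^\top P$ on the tangent space, so $\mathbb E\sum_i\mu_i=p(1-m/\bar I)$. Apply Jensen's inequality and let $\vartheta\to1$:
$$1+\delta\ge(1-m/\bar I)(1+p/m)\ge(1-\delta/2)(1+p/m).$$
Hence $p/m\le3\delta$. $\square$

## Appendix E Technical Lemmas

For a standard Gaussian $m\times v$ matrix $G$,
$$\mathbb E\|G^\dagger\|^2=\frac v{m-v-1}\quad(m\ge v+2),\qquad\mathbb E\|G\|_2^2\le2(m+v)+1. \tag{E.1}$$
The first formula is in [3, Section 10]. The second follows from $\mathbb E\|G\|_2\le\sqrt m+\sqrt v$, also in [3], and the Gaussian Poincaré bound $\operatorname{Var}\|G\|_2\le1$.

### E.1 Sketched Least Squares

**Lemma E.1.** *Fix a vector $Y$ and a subspace $\mathscr V$ of dimension $v$. Write $Y=Y_{\mathscr V}+y$ with $Y_{\mathscr V}\in\mathscr V$ and $y\perp\mathscr V$. Let $\Phi$ be standard Gaussian with $m\ge v+2$ rows, and put $\nu=m-v$.*

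*(a) $\mathbb E\|\mathrm{Fit}(\Phi Y,\mathscr V)-Y_{\mathscr V}\|^2=\frac v{m-v-1}\|y\|^2$.*

*(b) $\mathrm{Res}(\Phi Y,\mathscr V)-y$ has the law of $\zeta y+\nu^{-1}\chi\|y\|g$. Here $g$ is standard Gaussian in $\mathscr V^\perp$, the scalar $\chi$ is independent of $g$, $\mathbb E\chi^2=\nu$, and $\mathbb E\zeta^2=3/\nu$.*

*Proof.* The restrictions $\Phi_{\mathscr V}$ and $\Phi_{\mathscr V^\perp}$ are independent. The error in (a) is $\Phi_{\mathscr V}^\dagger\Phi y$, so (a) follows from (E.1).

For (b), assume $y\ne0$, and let $\Pi$ project onto $(\Phi\mathscr V)^\perp$. Then $\mathrm{Res}=\nu^{-1}\Phi^\top\Pi\Phi y$. Given $\Phi_{\mathscr V}$, this has the law of $\nu^{-1}G^\top Gy$, where $G:\mathscr V^\perp\to\mathbb R^\nu$ is standard Gaussian.

Put $x=y/\|y\|$ and $\chi=\|Gx\|$. Conditioning on $Gx$ shows that $G^\top Gx$ has the law of $\chi^2x+\chi(g-\langle g,x\rangle x)$. Take $\zeta=(\chi^2-\nu-\chi\langle g,x\rangle)/\nu$. Its second moment is $(2\nu+\nu)/\nu^2$. $\square$

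### E.2 Gaussian Contraction of a Group of Modes

**Lemma E.2.** *Let $A=[A_1,\dots,A_d]$ be fixed, and let $\tilde A=[A_1\Omega_1,\dots,A_d\Omega_d]$. Each $\Omega_j$ has $u$ columns and independent $\mathcal N(0,1/u)$ entries. Different $\Omega_j$ need not be independent.*

*(a) $\mathbb E\|\tilde A\|^2=\|A\|^2$ and $\mathbb E\|\tilde A\tilde A^\top-AA^\top\|\le\sqrt{2/u}\,\|A\|^2$.*

*(b) Suppose that all $\Omega_j$ are equal, that $A$ has at most $K$ rows, and that $u\ge48K^2$. Then $\mathbb E\|\tilde A\|^4\le3\|A\|^4$. Moreover, there is a random $\kappa\ge0$ with $AA^\top\preceq(1+\kappa)\tilde A\tilde A^\top$ and $\mathbb E\kappa^2\le900K^2/u$.*

*Proof.* (a) The first identity is immediate. The Gaussian fourth-moment formula gives
$$\mathbb E\|A_j(\Omega_j\Omega_j^\top-I)A_j^\top\|^2=\frac{\|A_j\|^4+\|A_jA_j^\top\|^2}{u}\le\frac2u\|A_j\|^4.$$
Take square roots and sum over $j$.

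(b) Let $\xi$ be a chi-squared variable with $u$ degrees of freedom, divided by $u$. For a fixed matrix $F$ with $FA\ne0$, the ratio $\|F\tilde A\|^2/\|FA\|^2$ is a convex combination of copies of $\xi$. To see this, diagonalize $\sum_jA_j^\top F^\top FA_j$. Therefore
$$\mathbb E\,\phi\big(\|F\tilde A\|^2/\|FA\|^2\big)\le\mathbb E\,\phi(\xi)\qquad\text{for every convex }\phi. \tag{E.2}$$
The fourth-moment bound follows from $\mathbb E\xi^2\le3$.

Assume $A\ne0$ and let $p=\operatorname{rank}A\le K$. On $\operatorname{range}A$, which contains $\operatorname{range}\tilde A$, define
$$M=(AA^\top)^{-1/2}\tilde A\tilde A^\top(AA^\top)^{-1/2}.$$
By (E.2),
$$\mathbb Ee^{4(\operatorname{tr}M-p)}\le\mathbb Ee^{4p(\xi-1)}=e^{-4p}(1-8p/u)^{-u/2}\le e^{32p^2/u}.$$
The volume formula for an ellipsoid says that $(\det M)^{-1/2}$ is the average of $(x^\top Mx)^{-p/2}$ over unit vectors $x$. Jensen's inequality and (E.2) then give
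$$\mathbb E(\det M)^{-4}\le\mathbb E\xi^{-4p}=\prod_{j=1}^{4p}(1-2j/u)^{-1}\le e^{64p^2/u}.$$
In particular, $M$ is invertible almost surely.

Let $\lambda_i$ be the eigenvalues of $M$, and put $Z=\prod_i(e^{\lambda_i-1}/\lambda_i)$. Every factor is at least $1$. By Cauchy–Schwarz,
$$\mathbb EZ^2\le e^{48p^2/u}\le1+96p^2/u.$$
For $0<\lambda\le1$, we have $e^{\lambda-1}-\lambda\ge(1-\lambda)^2/3$ and $e^{\lambda-1}+\lambda\ge1/3$. Multiplying these and dividing by $\lambda^2$ gives
$$(1/\lambda-1)^2\le9\big((e^{\lambda-1}/\lambda)^2-1\big).$$
Thus $\kappa=\max\{0,1/\lambda_{\min}(M)-1\}$ satisfies $\kappa^2\le9(Z^2-1)$. It has both required properties. $\square$
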